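# Repairing interpolation for "knowing value" logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Wang showed that conditional "knowing value" logic is a normal modal logic with a binary diamond. We show that it lacks Craig interpolation, and that adding finitely many operators does not help. Nevertheless, among its extensions closed under substitution there is a least one with Craig interpolation. Over arbitrary models, this is the normal polyadic logic with one diamond for each finite graph of disagreements between worlds. It is still PSPACE-complete, and it is exactly as expressive as a language of lists of guesses, one of which is known to be right. Over S5 models, the least extension contains equality-free first-order logic on each agent's information cell. If there are at least two constants, every extension with Craig interpolation over S5 models is undecidable, and so is every extension with uniform interpolation over arbitrary models. With a single constant, a decidable extension with uniform interpolation exists over both classes.

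## 1 Introduction

The logic of "knowing value" goes back to Plaza [14]. In the conditional version $\mathbf{ELKv}^r$ of Wang and Fan [18], the formula $Kv_i(\phi,c)$ says that the constant $c$ has the same value at all $i$-accessible $\phi$-worlds. Gu and Wang [9] proved that this language is as expressive as the following language $\mathbf{MLKv}^b$:

$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid\Diamond_i\phi\mid\Diamond_i^c(\phi,\phi).$$

Here $\Diamond_i^c(\phi,\psi)$ says that some accessible $\phi$-world and some accessible $\psi$-world disagree on $c$. Thus $Kv_i(\phi,c)$ becomes $\neg\Diamond_i^c(\phi,\phi)$. The binary diamond is normal, and they use this to obtain a standard completeness proof and a notion of bisimulation.

The basic normal modal logics also have Craig interpolation. This one does not. Suppose that an agent would know a password if told whether $p$:

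$$Kv_i(p,c)\wedge Kv_i(\neg p,c).$$

Then she has at most two candidates for it. A formula in other letters can say that she has three. As we will see, the language cannot state the conflict without these auxiliary letters. This raises two questions:

1. Which operators must be added to obtain interpolation, and is the result again a normal modal logic?
2. Can interpolation be obtained without losing decidability?

Our answer to the first starts from the following.

**Observation.** *The binary diamond asks for a copy of a graph with one edge, where an edge stands for disagreement. Interpolation forces the same question to be expressible for every finite graph.*

Our contributions are as follows. Extensions are always closed under substitution and interpreted on the original models with values.

- Over arbitrary models, graph diamonds give the least extension with Craig interpolation (Theorem 5.3). Its satisfiability problem is PSPACE-complete, like that of the original logic [8].
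- Graph diamonds are interdefinable with bundles $\exists\bar x\,\Box_i$ in which equations $c=x$ occur positively and each variable belongs to one constant (Theorem 4.4). This parallels the reduction theorem of [9].
- Over S5 models, the least extension has an operator for every equality-free first-order property of a world within its information cell (Theorem 5.4).
- We determine when a decidable extension with interpolation exists (Proposition 3.2 and Theorems 5.3, 6.1 and 6.3). The answer does not depend on the number of agents:

| | one constant | two or more constants |
|---|---|---|
| Craig, arbitrary models | yes | yes |
| Craig, S5 models | yes | no |
| uniform, either class | yes | no |

Repairing interpolation by extending a language has been studied by Areces, Blackburn and Marx [1], ten Cate [5], and ten Cate and Comer [6]. The last paper is closest to ours. It identifies the guarded-negation fragment and full first-order logic as the least repairs of the guarded and two-variable fragments, respectively. We borrow from these works the device of naming points by fresh letters and interpolating the names away. Their positive results do not cover our setting, where disagreement must be the complement of an equivalence relation. The main new step is the amalgamation argument of Section 4.

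Among related modal logics, interpolation is known to fail for weakly aggregative logics [12]. Bundles $\exists x\,\Box$ are studied by Wang [17]. The operators of Baltag and Smets [2] for narrowing a value down to $N$ candidates are, for individual agents, special cases of our guesses. We know of no earlier study of interpolation for knowing value logic.

Section 2 proves the failure of interpolation. Section 3 introduces the extended languages, and Section 4 analyses graph diamonds. Section 5 identifies the least repairs, and Section 6 settles decidability. We close with some open questions.

## 2 Failure of interpolation

Fix a countably infinite set $\mathbf P$ of letters, and non-empty, at most countable sets $\mathbf I$ of agents and $\mathbf C$ of constants. A *model* is a Kripke model $\langle S,\{\to_i\}_{i\in\mathbf I},V\rangle$ together with a domain $D$ and a value $c(s)\in D$ for each constant $c$ and world $s$. The binary diamond is interpreted by

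$$\mathcal M,s\vDash\Diamond_i^c(\phi,\psi)\iff\text{there are }t,u\text{ with }s\to_it,\ s\to_iu,\ t\vDash\phi,\ u\vDash\psi,\ c(t)\ne c(u).$$

We write $\mathsf K$ for the class of all models, and $\mathsf{S5}$ for the class in which every $\to_i$ is an equivalence relation. Consequence $\phi\vDash\psi$ is local, and relative to the class under discussion.

**Definition 2.1.** An *extension* over $\mathsf K$ or $\mathsf{S5}$ is a set $L$ of formulas, each with a finite set $\mathrm{var}(\phi)$ of letters and a truth value at every pointed model of the class, such that:

1. the truth of $\phi$ does not depend on letters outside $\mathrm{var}(\phi)$;
2. $L$ includes $\mathbf{MLKv}^b$;
3. $L$ is closed under substitution. That is, if $\sigma:\mathbf P\to L$ moves finitely many letters, there is a formula $\phi^\sigma$ with letters in $\bigcup_{p\in\mathrm{var}(\phi)}\mathrm{var}(\sigma p)$ that is true exactly where $\phi$ becomes true when each $p$ is reinterpreted as the truth set of $\sigma p$.

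An extension is *decidable* if its formulas are finite strings, the inclusion in (2) and the substitution in (3) are computable, and satisfiability is decidable.

Extensions are closed under Boolean connectives by (2) and (3). They need not be compact or first-order. We compare them by expressive power.

**Definition 2.2.** $L$ has *Craig interpolation* if, whenever $\phi\vDash\psi$, there is $\theta$ with $\phi\vDash\theta\vDash\psi$ and $\mathrm{var}(\theta)\subseteq\mathrm{var}(\phi)\cap\mathrm{var}(\psi)$. It has *uniform interpolation* if for every $\phi$ and letters $\bar p$ there is a consequence $\tilde\exists\bar p\,\phi$ of $\phi$, with letters in $\mathrm{var}(\phi)\setminus\bar p$, that entails every consequence of $\phi$ having no letter from $\bar p$.

Uniform interpolation implies Craig interpolation. By an *operator* we mean an isomorphism-invariant assignment of a map $\mathcal P(S)^k\to\mathcal P(S)$ to each model without its valuation, for a fixed $k$.

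**Proposition 2.3.** *Over both classes, $\mathbf{MLKv}^b$ lacks Craig interpolation. So does every language obtained from it by adding finitely many operators.*

*Proof.* Let $\mathcal M_n$ have worlds and values $1,\dots,n$, with all relations universal and every constant taking value $j$ at world $j$. Every permutation is an automorphism. Hence on $\mathcal M_n$ each operator restricts to a Boolean function on $\{\emptyset,S\}$.

For the operators of $\mathbf{MLKv}^b$, this function is the same for all $n\ge2$. For the finitely many new operators, the pigeonhole principle gives $2\le n<m$ at which all these functions coincide. So $\mathcal M_n$ and $\mathcal M_m$ satisfy the same letter-free formulas. Put

$$\phi=\Box_i\bigvee_{j=1}^np_j\wedge\bigwedge_{j=1}^nKv_i(p_j,c),\qquad\chi=\bigwedge_{j=0}^nKv_i(q_j,c)\wedge\bigwedge_{0\le j<k\le n}\Diamond_i^c(q_j,q_k).$$

The first formula allows at most $n$ accessible values and the second requires $n+1$, so $\phi\vDash\neg\chi$. But $\phi$ is satisfiable on $\mathcal M_n$ and $\chi$ on $\mathcal M_m$. An interpolant would be letter-free and would distinguish the two. ∎

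Call a property of pointed models *projective in $L$* if, for some $\delta\in L$ and letters $\bar r$, it holds exactly when $\delta$ can be made true by reinterpreting $\bar r$. The following fact is familiar from abstract model theory [13].

**Lemma 2.4.** *Suppose that $L$ has Craig interpolation. If a property and its complement are projectively defined by $\delta(\bar q,\bar r)$ and $\delta'(\bar q,\bar r')$, then the property is expressed by a formula of $L$ with letters in $\bar q$.*

*Proof.* Rename so that $\bar r$ and $\bar r'$ are disjoint. Then $\delta\vDash\neg\delta'$. An interpolant does not depend on $\bar r,\bar r'$. It is therefore true wherever $\delta$ can be made true, and false wherever $\delta'$ can. ∎

## 3 Extended languages

**Definition 3.1.** A *graph* $G$ has vertices $1,\dots,n$, with $n\ge1$, and a finite set of edges $(j,k,c)$, where $j\ne k$ and $c\in\mathbf C$. The language $\mathbf{MLKv}^g$ has the Boolean connectives and an $n$-ary diamond for each agent and graph:

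$$\begin{aligned}\mathcal M,s\vDash\Diamond_i^G(\phi_1,\dots,\phi_n)\iff{}&\text{there are }i\text{-successors }t_1,\dots,t_n\text{ of }s\text{ with }t_j\vDash\phi_j\\&\text{and }c(t_j)\ne c(t_k)\text{ for each edge }(j,k,c).\end{aligned}$$

A single vertex gives $\Diamond_i$, and a single edge gives $\Diamond_i^c$. Each $\Diamond_i^G$ is the standard diamond of an $(n+1)$-ary relation, so it is normal.

**Proposition 3.2.** *Satisfiability of $\mathbf{MLKv}^g$ over $\mathsf K$ is PSPACE-complete.*

*Proof.* Hardness is inherited from basic modal logic [11]. For the upper bound, guess suitable truth values for the outermost letters and diamonds. Deleting successors keeps false diamonds false, so each agent needs at most as many successors as the sum of the arities of her true diamonds. Guess these successors, their partition by each relevant constant, and the truth values of the diamonds' arguments at each of them. Check the true diamonds existentially and the false ones universally, and recurse universally on the successors. A successful computation describes a tree model. The procedure runs in alternating polynomial time. ∎

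A *cell* is a possibly empty set of points, each assigning values to constants. We write $a\sim_cb$ when $a$ and $b$ agree on $c$. The *$i$-cell* of a world is the set of its $i$-successors. Over $\mathsf{S5}$, cells also have a distinguished point, the *root*, which in the $i$-cell of $s$ is $s$.

A *cell formula* is a first-order formula without equality, built from $\top$, unary predicates and the symbols $\sim_c$. Since equality is absent, cell formulas are invariant under surjections that preserve and reflect these predicates and relations.

**Definition 3.3.** The language $\mathbf{MLKv}^{fo}$ has the Boolean connectives and the operators $[\xi]_i(\phi_1,\dots,\phi_n)$, for cell formulas $\xi$ with predicates among $P_1,\dots,P_n$. Such a formula is true at $s$ if $\xi$ holds in the $i$-cell of $s$, with $P_j$ interpreted by $\phi_j$. Over $\mathsf K$, $\xi$ must be a sentence. Over $\mathsf{S5}$, it may have one free variable, which denotes the root.

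We regard $\mathbf{MLKv}^g$ as part of $\mathbf{MLKv}^{fo}$. Both translate into two-sorted first-order logic, and hence are compact over both classes.

We will repeatedly assemble models from cells. A *type* is an assignment of truth values to a finite subformula-closed set of $\mathbf{MLKv}^{fo}$ formulas that respects $\top,\neg,\wedge$. A *plan* consists of:

- a set $\Lambda$ of labels, with a set $V(\lambda)$ of letters for each label;
- for each $\lambda$ and $i$, a cell $H(\lambda,i)$ whose points carry labels. Over $\mathsf{S5}$, its root carries $\lambda$.

A family of types $(\alpha_\lambda)_{\lambda\in\Lambda}$ gives each point the type of its label. The family *fits* the plan if each $\alpha_\lambda$ agrees with $V(\lambda)$ on the letters in its domain, and each $H=H(\lambda,i)$ meets the following condition.

- Over $\mathsf K$: whenever $[\xi]_i(\bar\phi)$ is in the domain of $\alpha_\lambda$, the types of all points of $H$ are defined on $\bar\phi$, and $\alpha_\lambda$ makes this formula true iff $H\vDash\xi$. Here $P_j$ is the set of points whose type makes $\phi_j$ true.
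- Over $\mathsf{S5}$: the same holds for every $h\in H$, with the type of $h$ in place of $\alpha_\lambda$ and $H\vDash\xi(h)$ in place of $H\vDash\xi$.

**Lemma 3.4 (Gluing).** *For every plan and label $\lambda$, there is a pointed model in the relevant class that realizes $\alpha_\lambda$ for every family fitting the plan.*

*Proof.* Start with one world labelled $\lambda$. Over $\mathsf K$, repeatedly give each world labelled $\mu$ a fresh copy of $H(\mu,i)$ as its $i$-successors.

Over $\mathsf{S5}$, whenever a world $w$ labelled $\mu$ has no $i$-class yet, attach a fresh copy of $H(\mu,i)$ as that class, identifying its root with $w$. Beforehand, rename its values injectively, separately for each constant, so that the root has the values of $w$. In the limit every world lies in exactly one class for each agent.

In both cases use the valuation given by the labels. Induction on formulas shows that each world realizes the type of its label. The modal step is the definition of fitting. ∎

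## 4 Graphs and guesses

In this section we work over $\mathsf K$. For finite sets $\Omega$ of colours and $C$ of constants, an *$(\Omega,C)$-cell* gives each point one colour and a value for each constant in $C$. A *pattern* is a graph with edges labelled in $C$ and vertices coloured in $\Omega$. It is *realized* by points of the prescribed colours that disagree as the edges require.

We show that the patterns realized in a cell correspond to a finite invariant. The construction resembles the decomposition of an algebraic set into irreducible components.

**Definition 4.1.** A *template* is a colour together with a partial assignment of values to $C$. Write $g\subseteq h$ if $g$ and $h$ have the same colour and $h$ extends $g$. Write $g=_ch$ if both are defined at $c$ and agree there. Points count as total templates, and a point $a$ *matches* $g$ if $g\subseteq a$.

A template $g$ is *generic* in a cell $A$ if, for every finite set $F$ of values, some point of $A$ matches $g$ and has values outside $F$ at all constants outside $\mathrm{dom}\,g$. The *skeleton* $\mathrm{Sk}(A)$ is the set of minimal generic templates.

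For example, a one-coloured cell with the value pairs $(0,n)$ and $(n,0)$, for $n\in\mathbb N$, has skeleton $\{(0,-),(-,0)\}$.

**Lemma 4.2.** *The skeleton is finite, and every point matches a member of it. For any list $g_1,\dots,g_n$ of its members, possibly with repetitions, there are points $a_j\supseteq g_j$ such that, for $j\ne k$, $a_j=_ca_k$ only if $g_j=_cg_k$.*

*Proof.* Every point is generic, so it extends a minimal generic template.

If the skeleton were infinite, it would contain an infinite sequence of distinct templates with the same colour and domain, whose values at each constant are either all equal or all different. Restrict them to the constants of the first kind, obtaining a strictly smaller template $g$. Given $F$, choose a member of the sequence whose remaining values avoid $F$, and then use its genericity. This shows that $g$ is generic, contradicting minimality.

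For the last claim, choose the $a_j$ in turn. Each time let $F$ contain all values occurring in $g_1,\dots,g_n$ or in the points already chosen. ∎

A *guess* is a finite set $\Gamma$ of templates with variables in place of values, each variable being used for one constant only. A cell *satisfies* $\Gamma$ if there is an assignment $\nu$ of values to the variables such that every point matches $\nu(\gamma)$ for some $\gamma\in\Gamma$. The guess $\Gamma_A$ is obtained from $\mathrm{Sk}(A)$ by replacing each value $v$ at $c$ with a variable $x_{c,v}$.

A *reflection* is a colour-preserving map $f:\mathrm{Sk}(B)\to\mathrm{Sk}(A)$ such that $f(h)=_cf(h')$ implies $h=_ch'$. This includes the case $h=h'$.

**Lemma 4.3.** *For $(\Omega,C)$-cells $A$ and $B$, the following are equivalent:*

*(a) every pattern realized in $B$ is realized in $A$;*

*(b) there is a reflection $\mathrm{Sk}(B)\to\mathrm{Sk}(A)$;*

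*(c) $B$ satisfies every guess that $A$ satisfies;*

*(d) $B$ satisfies $\Gamma_A$.*

*Proof.* All four hold if $B$ is empty, so assume it is not.

(a)⇒(b). Let $m=|\mathrm{Sk}(A)|$. Form a pattern with vertices $(h,j)$, for $h\in\mathrm{Sk}(B)$ and $0\le j\le m$, coloured like $h$. Join distinct vertices $(h,j)$ and $(h',j')$ by a $c$-edge unless $h=_ch'$. By Lemma 4.2 this pattern is realized in $B$. Hence it is realized in $A$, say by points $a_{h,j}$.

For each $h$, there are two indices $j$ whose points match the same member of $\mathrm{Sk}(A)$. Call that member $f(h)$. If $f(h)=_cf(h')$, then two distinct vertices $(h,j)$ and $(h',j')$ receive points agreeing on $c$, even when $h=h'$. They are not joined by a $c$-edge, so $h=_ch'$.

(b)⇒(c). Let $A$ satisfy $\Gamma$ under $\nu$. For $g\in\mathrm{Sk}(A)$, take a point matching $g$ whose other values avoid the finite range of $\nu$. It matches some $\nu(\gamma)$, and so $\nu(\gamma)\subseteq g$.

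For a variable $x$ used for $c$, put $\nu'(x)=h(c)$ if $f(h)(c)=\nu(x)$ for some $h$, and choose $\nu'(x)$ arbitrarily otherwise. This is well defined because $f$ is a reflection. Now $\nu(\gamma)\subseteq f(h)$ implies $\nu'(\gamma)\subseteq h$. So $B$ satisfies $\Gamma$ under $\nu'$.

(c)⇒(d). $A$ satisfies $\Gamma_A$.

(d)⇒(a). Let $b_1,\dots,b_n$ realize a pattern in $B$. Under one assignment, each $b_j$ matches the member of $\Gamma_A$ coming from some $g_j\in\mathrm{Sk}(A)$. Thus $g_j=_cg_k$ implies $b_j=_cb_k$. The points $a_j\supseteq g_j$ given by Lemma 4.2 therefore realize the same pattern. ∎

In the object language, a *guess formula* has the form

$$\exists\bar x\,\Box_i\bigvee_{j=1}^m\Big(\phi_j\wedge\bigwedge_{c\in C_j}c=x_{j,c}\Big).\tag{$*$}$$

The $C_j$ are finite, and the $x_{j,c}$ are among $\bar x$. A variable may be repeated, but only for the same constant. Both $\Box_i\phi$ and $Kv_i(\phi,c)$ have this form. So does $\exists x\exists y\,\Box_i(c=x\vee d=y)$, which says that the agent can make one attempt at each of two passwords, knowing that one will succeed.

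**Theorem 4.4 (Reduction).** *The negation of a graph diamond is equivalent to a finite disjunction of guess formulas. The negation of a guess formula is equivalent to a finite disjunction of graph diamonds. In both cases the new arguments are Boolean combinations of the old ones. Hence guess formulas generate a language as expressive as $\mathbf{MLKv}^g$.*

*Proof.* It suffices to take letters as arguments. Colour cells by the truth values of these letters. A graph diamond then says that one of finitely many patterns is realized, and a guess formula says that a guess is satisfied. Conversely, every pattern and every guess is expressed by such a formula. All these properties are first-order.

Suppose that a graph diamond fails at a world with cell $A$. Then $\Gamma_A$ holds there, and entails the failure of the diamond by (d)⇒(a). So the negated diamond is a disjunction of guesses. By compactness, finitely many suffice.

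Suppose that a guess fails at a world with cell $B$, which must be non-empty. By (a)⇒(c), it fails in every cell realizing all patterns of $B$. By compactness, finitely many of these patterns suffice, and their disjoint union is a single pattern. So the negated guess is a disjunction of patterns, which is again finite by compactness. ∎

**Lemma 4.5.** *If $A$ and $B$ realize the same patterns, then $\mathrm{Sk}(A)=\mathrm{Sk}(B)$ after the values of $B$ are renamed injectively, separately for each constant.*

*Proof.* Reflections compose. Any reflection of a skeleton into itself has an idempotent power $e$, since the skeleton is finite. For $c\in\mathrm{dom}\,e(g)$ we have $e(g)=_ce(e(g))$, and hence $g=_ce(g)$. Thus $e(g)\subseteq g$, and minimality makes $e$ the identity.

By Lemma 4.3, there are reflections $f:\mathrm{Sk}(B)\to\mathrm{Sk}(A)$ and $f'$ in the opposite direction. Both composites have a power equal to the identity. Therefore $f$ is a bijection whose inverse is a reflection. It follows that $h$ and $f(h)$ have the same domain, and that $h(c)\mapsto f(h)(c)$ is a well-defined injection for each $c$. Extend it to the other values using fresh ones. Such a renaming preserves genericity. ∎

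Now let $A_e$ be an $(\Omega_e,C_e)$-cell and let $\pi_e:\Omega_e\to\Omega_0$, for $e=1,2$. Put $C_0=C_1\cap C_2$. Let $A_e^\circ$ be the $(\Omega_0,C_0)$-cell obtained by applying $\pi_e$ and forgetting the other constants.

A *joint cell* $H$ gives each point values for $C_1\cup C_2$ and two colours $k_e\in\Omega_e$ with $\pi_1k_1=\pi_2k_2$. We write $H_e$ for $H$ viewed as an $(\Omega_e,C_e)$-cell.

**Lemma 4.6 (Amalgamation).** *If $A_1^\circ$ and $A_2^\circ$ realize the same patterns, there is a joint cell $H$ such that $H_e$ and $A_e$ realize the same patterns for $e=1,2$.*

*Proof.* By Lemma 4.5, assume $\mathrm{Sk}(A_1^\circ)=\mathrm{Sk}(A_2^\circ)$. Let $a\in A_1$. As a point of $A_1^\circ$, it matches a member $g$ of this common skeleton. Choose $b\in A_2$ that matches $g$ in $A_2^\circ$ and whose values on $C_0\setminus\mathrm{dom}\,g$ do not occur in $\mathrm{Sk}(A_2)$.

The point $b$ matches some $h\in\mathrm{Sk}(A_2)$. By the choice of $b$, we have $\mathrm{dom}\,h\cap C_0\subseteq\mathrm{dom}\,g$. So $h$ agrees with $a$ on $\mathrm{dom}\,h\cap C_0$. Their colours also have the same image in $\Omega_0$. We can therefore give $a$ a second colour, and values on $C_2\setminus C_0$, so that it matches $h$.

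Treat the points of $A_2$ symmetrically, and let $H$ be the disjoint union of the two enriched cells. Then $H_e$ contains $A_e$, so it realizes all patterns of $A_e$. Every point of $H_e$ matches a member of $\mathrm{Sk}(A_e)$, so $H_e$ satisfies $\Gamma_{A_e}$. By Lemma 4.3 it realizes no other patterns. ∎

## 5 The least extensions with Craig interpolation

We first prove that the two languages have interpolation, and then that they cannot be avoided. Over $\mathsf{S5}$, amalgamation comes from classical logic.

**Lemma 5.1.** *If rooted cells $A_1^\circ$ and $A_2^\circ$ satisfy the same cell formulas, there is a rooted joint cell $H$ such that $H_e$ and $A_e$ satisfy the same cell formulas for $e=1,2$.*

*Proof.* Let $T_e(x)$ be the equality-free theory of the root of $A_e$. Its vocabulary consists of $\sim_c$ for $c\in C_e$, private predicates for $\Omega_e$, and shared predicates for $\Omega_0$. Suppose that $T_1\cup T_2$ is inconsistent. Compactness and Craig's theorem for first-order logic without equality [7] then give a formula in the shared vocabulary distinguishing the two roots, contrary to assumption. Any model of $T_1\cup T_2$ is a joint cell as required, with equivalence classes as values. ∎

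**Theorem 5.2.** *$\mathbf{MLKv}^g$ over $\mathsf K$ and $\mathbf{MLKv}^{fo}$ over $\mathsf{S5}$ have Craig interpolation. The interpolant can also be restricted to the shared agents and constants.*

*Proof.* We reduce the problem to single cells, in the spirit of the one-step arguments of coalgebraic logic [15]. Put $\phi_1=\phi$ and $\phi_2=\neg\psi$. Call a formula *shared* if its letters, agents and constants occur in both. Assuming that there is no shared interpolant, we satisfy $\phi_1\wedge\phi_2$.

Let $\Sigma_e$ be the set of subformulas of $\phi_e$, and $C_e$ its set of constants. Consider pairs $(\alpha_1,\alpha_2)$ of satisfiable types on $\Sigma_1$ and $\Sigma_2$. A pair is *separable* if $\alpha_1\vDash\theta$ and $\alpha_2\vDash\neg\theta$ for some shared $\theta$. Choose one such $\theta_{\alpha_1\alpha_2}$ for each separable pair, and collect them in a finite set $\Theta$. Let $\Lambda$ be the set of inseparable pairs.

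Some member of $\Lambda$ makes both $\phi_1$ and $\phi_2$ true. Otherwise

$$\bigvee_{\alpha_1(\phi_1)=1}\ \bigwedge_{\alpha_2(\phi_2)=1}\theta_{\alpha_1\alpha_2}$$

would be a shared interpolant.

Fix $\lambda=(\alpha_1,\alpha_2)\in\Lambda$. By compactness, $\alpha_2$ and the shared consequences of $\alpha_1$ hold together at some $\mathcal M_2,s_2$. By compactness again, $\alpha_1$ and the shared theory of $s_2$ hold at some $\mathcal M_1,s_1$. In particular, the two types agree on shared letters. Let $V(\lambda)$ consist of the letters that either makes true. We now define $H(\lambda,i)$.

*The agent $i$ is shared.* Let $A_e$ be the $i$-cell of $s_e$. Colour each point by its $\Sigma_e$-type together with its truth values on $\Theta$. Let $\Omega_e$ be the set of colours that occur, and let $\pi_e$ retain the truth values on $\Theta$.

The worlds $s_1$ and $s_2$ agree on all shared formulas, so Lemma 4.6 or Lemma 5.1 applies. Let $H(\lambda,i)$ be the resulting joint cell, and label each point by its two types. This pair belongs to $\Lambda$, because its components are realized at worlds agreeing on $\Theta$.

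Over $\mathsf K$, the fitting condition passes from $A_e$ to $H_e$ because graph diamonds depend only on the realized patterns. Over $\mathsf{S5}$, that condition and the colour of the root are expressed by a cell formula, so they also pass to $H_e$.

*The agent $i$ is not shared.* Choose $e$ such that $i$ does not occur in $\phi_{3-e}$. Take the $i$-cell of $s_e$, and label each point by its own $\Sigma_1$-type and $\Sigma_2$-type in $\mathcal M_e$. Such pairs are inseparable. Over $\mathsf{S5}$, relabel the root by $\lambda$, which leaves its $e$-th component unchanged. The fitting condition holds for component $e$ and is vacuous for the other.

Both components of the labels thus fit the plan. Lemma 3.4 gives a model of $\phi_1\wedge\phi_2$. ∎

**Theorem 5.3.** *Over $\mathsf K$, $\mathbf{MLKv}^g$ is the least extension with Craig interpolation.*

*Proof.* By Theorem 5.2, only minimality remains. Let $L$ have Craig interpolation. The property $\Diamond_i^G(\bar q)$ is projectively defined by

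$$\bigwedge_j\Diamond_i(r_j\wedge q_j)\wedge\bigwedge_{(j,k,c)\in G}\big(Kv_i(r_j,c)\wedge Kv_i(r_k,c)\wedge\Diamond_i^c(r_j,r_k)\big).$$

Indeed, this formula entails the diamond, and singletons of witnesses satisfy it.

By Theorem 4.4, the complement is a finite disjunction of guess formulas with Boolean arguments. Each such formula $(*)$ is projectively defined by

$$\Box_i\bigvee_j(r_j\wedge\phi_j)\wedge\bigwedge_xKv_i\Big(\bigvee\{r_j:x\text{ occurs in disjunct }j\},\ c_x\Big),$$

where $c_x$ is the constant compared with $x$. In one direction, interpret $r_j$ by the $j$-th disjunct. In the other, give $x$ the value fixed by its $Kv_i$ conjunct, or any value if that conjunct is vacuous.

Projective properties are closed under finite disjunction. By Lemma 2.4, $L$ expresses $\Diamond_i^G(\bar q)$. By substitution it expresses all of $\mathbf{MLKv}^g$. ∎

For the S5 case, fix an agent $i$ and a finite set $C$ of constants, and put

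$$\mathrm{name}(p)=\Diamond_ip\wedge\bigwedge_{c\in C}Kv_i(p,c).$$

For a tuple of letters we take the conjunction. Associate letters $p_j$ with variables $x_j$, and letters $q_k$ with predicates $P_k$. Translate quantifier-free cell formulas by

$$(P_kx_j)^\dagger=\Diamond_i(p_j\wedge q_k),\qquad(x_j\sim_cx_l)^\dagger=Kv_i(p_j\vee p_l,c),$$

commuting with the Boolean connectives.

**Theorem 5.4.** *Over $\mathsf{S5}$, $\mathbf{MLKv}^{fo}$ is the least extension with Craig interpolation.*

*Proof.* Again only minimality remains, and we follow the method of [5, 6]. Let $L$ have Craig interpolation. Fix the finitely many constants and predicates of the cell formula to be expressed. Let $N(p)$ be the conjunction of $\mathrm{name}(p)$ with $\Box_i(p\to q_k)\vee\Box_i(p\to\neg q_k)$ for all $k$. If $N(p)$ holds, the cell has $p$-points, and they are interchangeable in cell formulas.

We extend $\dagger$ inductively so that, whenever $N(\bar p)$ holds, $\xi^\dagger(\bar q,\bar p)$ holds iff $\xi$ holds of the points named by $\bar p$. Only the quantifier step needs an argument. Suppose that $\xi(\bar x,y)$ has been translated, with the letter $r$ for $y$. Consider the property

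> $N(\bar p)$ holds, and $\xi$ holds of the points named by $\bar p$ and the root.

This property and its complement are projectively defined by

$$N(\bar p)\wedge r\wedge N(r)\wedge\xi^\dagger\qquad\text{and}\qquad\neg N(\bar p)\vee\big(r\wedge N(r)\wedge\neg\xi^\dagger\big).$$

Indeed, $r\wedge N(r)$ makes $r$ a name for the root, and it holds when $r$ denotes the root alone. By Lemma 2.4, some $\theta\in L$ expresses the property. All worlds of an $i$-class have that class as their $i$-cell, so we may put $(\exists y\,\xi)^\dagger=\Diamond_i\theta$.

When $\bar x$ is empty, the formula $\theta$ expresses $[\xi]_i(\bar q)$. Substitution finishes the proof. ∎

## 6 Decidability of the repairs

### 6.1 Two constants

**Theorem 6.1.** *Suppose that there are at least two constants. No extension over $\mathsf{S5}$ with Craig interpolation is decidable. No extension over $\mathsf K$ with uniform interpolation is decidable.*

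We do not assume that interpolants can be computed.

*Proof.* A tile system is a finite set $T$ with horizontal and vertical compatibility relations. By the theorem of Gurevich and Koryakov [10] (see also [4]), no decidable set contains all systems with a doubly periodic tiling and excludes all systems that do not tile the plane. We compute a formula $\Phi_T$ such that

$$T\text{ tiles periodically}\ \Longrightarrow\ \Phi_T\text{ is satisfiable}\ \Longrightarrow\ T\text{ tiles the plane}.$$

Use constants $c,d$, predicates $P_t$ for the tiles, and two parity predicates $O_1,O_2$. Put

$$\mathrm{Hor}(x,y)=(O_1x\leftrightarrow\neg O_1y)\wedge(O_2x\leftrightarrow O_2y)\wedge(\neg O_1x\to x\sim_cy)\wedge(O_1x\to x\sim_dy).$$

Define $\mathrm{Ver}$ by exchanging $O_1$ and $O_2$. Consider these sentences:

- (T0) The cell is non-empty and every point satisfies some $P_t$.
- (T1) $\forall x\exists y\,\mathrm{Hor}(x,y)$ and $\forall x\exists y\,\mathrm{Ver}(x,y)$.
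- (T2) $\forall xyzw\,(\mathrm{Hor}(x,y)\wedge\mathrm{Ver}(x,z)\wedge\mathrm{Ver}(y,w)\to\mathrm{Hor}(z,w))$.
- (T3) $\forall xy\,\neg(\mathrm{Hor}(x,y)\wedge P_tx\wedge P_uy)$ for horizontally incompatible $t,u$, and likewise for $\mathrm{Ver}$.

A periodic tiling gives a finite cell $Z=(\mathbb Z/2k)^2$, with $k\ge2$, satisfying them. Let $O_1$ and $O_2$ say that the first and second coordinates are odd, and put

$$c(m,n)=\big(\lfloor m/2\rfloor,\lfloor n/2\rfloor\big),\qquad d(m,n)=\big(\lfloor(m+1)/2\rfloor,\lfloor(n+1)/2\rfloor\big)\pmod k.$$

Then $\mathrm{Hor}$ and $\mathrm{Ver}$ are the two successor relations of the torus. Moreover, distinct points of $Z$ differ on $c$ or $d$.

Conversely, suppose that a cell satisfies (T0), (T2) and (T3), and contains a finite square array of points with

$$\mathrm{Hor}(a_{m,0},a_{m+1,0})\quad\text{and}\quad\mathrm{Ver}(a_{m,n},a_{m,n+1}).\tag{$**$}$$

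Then (T2) gives $\mathrm{Hor}$ along every row, and choosing a tile at each point tiles the square. If all finite squares can be tiled, so can the plane, by König's lemma.

Condition (T0) is expressed by $\Diamond_i\top\wedge\Box_i\bigvee_tq_t$. Up to injective renaming of predicates, (T1)–(T3) comprise just seven sentences, counting $t=u$ separately.

*Craig interpolation over $\mathsf{S5}$.* By Theorem 5.4, seven fixed formulas of $L$ express these sentences. Substitution computes from them a formula $\Phi_T$ expressing (T0)–(T3). Since (T1) supplies arrays $(**)$ of every size, both implications hold.

*Uniform interpolation over $\mathsf K$.* The operation $\tilde\exists$ need not be quantification over subsets of the given model. However, Definitions 2.1 and 2.2 give three laws:

- (U1) $\tilde\exists\bar p\,\phi$ holds wherever $\phi$ can be made true by reinterpreting $\bar p$.
- (U2) If $\chi$ has no letter from $\bar p$ and $\chi\wedge\tilde\exists\bar p\,\phi$ is satisfiable, so is $\chi\wedge\phi$.
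- (U3) Permuting finitely many letters takes uniform interpolants to uniform interpolants.

Use $\mathrm{name}$ with $C=\{c,d\}$. For quantifier-free $\eta$, represent $\forall\bar x\,\eta$ and $\forall x\exists y\,\eta$ respectively by

$$\neg\tilde\exists\bar p\,\big(\mathrm{name}(\bar p)\wedge\neg\eta^\dagger\big),\qquad\neg\tilde\exists p\,\Big(\mathrm{name}(p)\wedge\neg\tilde\exists r\,\big(\mathrm{name}(r)\wedge\eta^\dagger\big)\Big).$$

Let $\Phi_T$ be the conjunction of (T0) and the representatives of (T1)–(T3). By (U3), it is again computable from seven fixed formulas.

Suppose that $T$ tiles periodically, and take fresh letters $e_z$ for $z\in Z$. Let $\delta\in\mathbf{MLKv}^b$ say that:

- the $e_z$ cover the cell, and each satisfies $\mathrm{name}(e_z)$;
- all $e_z$-points of the cell satisfy exactly the predicates of $z$;
- $Kv_i(e_z\vee e_{z'},c)$ holds exactly when $z\sim_cz'$, and likewise for $d$.

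This formula is satisfiable. Under $\delta$, the accessible points of any name lie within one $e_z$, and $\eta^\dagger$ evaluates $\eta$ at the corresponding points of $Z$.

Hence $\delta\wedge\mathrm{name}(\bar p)\wedge\neg\eta^\dagger$ is unsatisfiable for each universal axiom. For an axiom in (T1), reinterpreting $r$ as a suitable $e_z$ and applying (U1) gives

$$\delta\wedge\mathrm{name}(p)\vDash\tilde\exists r\,(\mathrm{name}(r)\wedge\eta^\dagger).$$

By (U2), $\delta$ entails every representative. It also entails (T0), so $\Phi_T$ is satisfiable.

Suppose now that $\Phi_T$ is satisfiable. By (T0), so is $\Phi_T\wedge\mathrm{name}(p_{0,0})$ for a fresh letter $p_{0,0}$. Let $\chi$ be any satisfiable conjunction containing $\Phi_T$ and $\mathrm{name}(p')$. Let $\eta$ be $\mathrm{Hor}$ or $\mathrm{Ver}$, and let $r'$ be fresh. By (U1) for the outer quantifier in (T1), together with (U3),

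$$\chi\vDash\tilde\exists r'\,\big(\mathrm{name}(r')\wedge\eta^\dagger(p',r')\big).$$

By (U2), we may add $\mathrm{name}(r')\wedge\eta^\dagger(p',r')$ to $\chi$ and keep it satisfiable.

Repeating this step gives, for any finite square, a model of $\Phi_T$ with names $p_{m,n}$ satisfying the translations of $(**)$. Regard the names themselves as a cell. Each has the values of its accessible points, and $P_k$ holds of $p$ when $\Diamond_i(p\wedge q_k)$ does. Then $\eta^\dagger$ evaluates $\eta$ in this cell. The cell satisfies (T0), and it satisfies (T2) and (T3) by (U1). So the square can be tiled. ∎

### 6.2 One constant

Let $\mathbf C=\{c\}$. We use the classical theorem that, over unary predicates and equality, monadic second-order logic is decidable and has the same expressive power as first-order logic [3].

Let $A$ be a cell with predicates $Q_k$, for $k$ in a finite set $\Omega$. A *cover* of $A$ is a subset of $\{(a,k):a\in Q_k\}$ that projects onto $A$. The point $(a,k)$ has colour $k$ and the value of $a$. In the rooted case, a cover comes with a root lying over the root of $A$.

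**Lemma 6.2.** *With one constant, satisfiability of cell formulas is decidable. For every cell formula $\xi$ about $\Omega$-coloured cells, there is a cell formula $\xi^*$ that holds in $A$ iff some cover of $A$ satisfies $\xi$.*

*Proof.* The empty cell can be treated separately. The *profile* of a point is the set of predicates it satisfies. Let $U_J$ be the set of values of points with profile $J$.

For a fixed profile of the root, cell formulas translate effectively into first-order formulas with equality about the occurring values, the sets $U_J$ and the root's value. A quantifier over points becomes a quantifier over values together with a choice of profile. There is a converse translation, which reads equality as $\sim_c$. Decidability follows.

The theory of a cover is likewise determined by the sets $W_k$ of values having colour $k$, together with the colour and value of its root. A family $(W_k)$ comes from a cover iff:

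- each value in $W_k$ is taken by a point of $Q_k$;
- each point $a$ lies in some $Q_k$ with $c(a)\in W_k$.

For sufficiency, take all pairs $(a,k)$ with $a\in Q_k$ and $c(a)\in W_k$. The root $a$ can have colour $k$ exactly when $(a,k)$ is such a pair. These conditions are first-order in the $U_J$ and $W_k$. Thus the existence of a cover satisfying $\xi$ is monadic second-order, hence first-order, and it translates back into a cell formula. ∎

**Theorem 6.3.** *With one constant, $\mathbf{MLKv}^{fo}$ is decidable and has uniform interpolation, over both $\mathsf K$ and $\mathsf{S5}$.*

*Proof.* A formula $\phi$ is satisfiable iff there is a plan whose labels are types on its subformulas, such that the labels themselves fit the plan and one of them makes $\phi$ true. One direction takes the types and cells of a model, and the other is Lemma 3.4. There are finitely many possible sets of labels, and only the agents in $\phi$ matter. The existence of each required cell is decidable by Lemma 6.2.

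For uniform interpolation we use induction on modal depth, as is customary for bisimulation quantifiers [16]. We may assume $\bar p\subseteq\mathrm{var}(\phi)$. Let $\Sigma_n$ be the set of subformulas of $\phi$ of modal depth at most $n$, and $T_n$ the set of types on $\Sigma_n$.

For $\alpha\in T_{n+1}$, let $\xi_{\alpha,i}$ say of a $T_n$-coloured cell that $\alpha$ correctly evaluates the formulas $[\xi]_i(\bar\phi)\in\Sigma_{n+1}$ on it. Over $\mathsf{S5}$ this evaluation takes place at the root, and we add two requirements: the root has colour $\alpha|_{\Sigma_n}$, and the colour of every point correctly evaluates the formulas $[\xi]_i(\bar\phi)\in\Sigma_n$ at that point.

Let $\ell_\alpha$ be the conjunction of the literals of $\alpha$ whose letters are outside $\bar p$. Put $E_\alpha=\ell_\alpha$ for $\alpha\in T_0$, and

$$E_\alpha=\ell_\alpha\wedge\bigwedge_{i\text{ in }\phi}[\xi_{\alpha,i}^*]_i\big((E_\beta)_{\beta\in T_n}\big)\qquad\text{for }\alpha\in T_{n+1}.$$

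By induction, a world of type $\alpha$ satisfies $E_\alpha$: its actual cells, coloured by types, supply the covers. Let $E$ be the disjunction of the $E_\alpha$ for the types of full depth that make $\phi$ true. Then $\phi\vDash E$, and the letters of $E$ lie in $\mathrm{var}(\phi)\setminus\bar p$.

Suppose that $\mathcal M,s\vDash E\wedge\neg\psi$, where $\psi$ has no letter from $\bar p$. We must satisfy $\phi\wedge\neg\psi$. Take as labels the triples $(w,n,\alpha)$ with $\alpha\in T_n$ and $\mathcal M,w\vDash E_\alpha$. Evaluate $\bar p$ according to $\alpha$, and all other letters according to $w$. Define the cell for this label and an agent $i$ as follows.

- If $n>0$ and $i$ occurs in $\phi$, take a cover of the $i$-cell of $w$ witnessing $\xi_{\alpha,i}^*$. Label its point $(a,\beta)$ by $(a,n-1,\beta)$.
- Otherwise take the $i$-cell of $w$ itself. Label each point $a$ by $(a,0,\beta)$, where $\beta$ is its actual type on $\Sigma_0$.

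Over $\mathsf{S5}$, relabel the root by $(w,n,\alpha)$ in both cases.

The third components fit this plan, by the definition of $\xi_{\alpha,i}$ in the first case and vacuously in the second. The types that the first components have in $\mathcal M$ on the subformulas of $\psi$ also fit, because projecting a cover onto its cell preserves cell formulas. Lemma 3.4 now gives a model of $\phi\wedge\neg\psi$. So $E$ is a uniform interpolant. ∎

## 7 Discussion and future work

Over arbitrary models, the demand for Craig interpolation supports the normal modal reading of "knowing value". It leads from the one-edge diamond to all graph diamonds and stops there, with no increase in complexity.

Over S5 models, the present world belongs to the cell that it sees. Interpolation then forces comparisons with its values, such as "some accessible $\phi$-world disagrees with this one on $c$", a relative of the operator considered and set aside at the end of [9]. All worlds of a cell see the same cell, so these comparisons can be iterated, and two constants are enough to describe a grid.

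We leave the following questions open:

- What are the least repairs over S4 and S4.2 models?
- How hard is it to decide whether a given valid implication already has an interpolant in $\mathbf{MLKv}^b$?
- How large must interpolants in $\mathbf{MLKv}^g$ be? Our proofs of Theorems 4.4 and 5.2 use compactness and give no explicit bounds.
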